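# AN EXPLICIT EXTRAGRADIENT ALGORITHM FOR VARIATIONAL INEQUALITIES WITH DEGENERATE CONSTRAINTS, AND A SHARP CRITERION FOR STRONG CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities over a set $C=\{g\le 0\}$, where $g$ is continuous and convex and is accessed only through values and subgradients. The operator is continuous on the whole space and pseudomonotone on $C$, and a solution is assumed to exist. The space is any reflexive Banach space with a suitable equivalent norm. We give an extragradient algorithm that uses only half-spaces and depends on a sequence of feasibility tolerances. Without any constraint qualification, it converges strongly to the generalized projection of the starting point onto the solution set, provided the tolerances decrease fast enough for the given problem. A modulus attached to the constraint gives a sufficient speed. We then show that a class of problems defined by a family of such moduli can be solved by a single first-order method, deterministic or randomized, if and only if one modulus dominates the family. In that case our algorithm solves the class. In particular, no such method converges on all problems, even in $\mathbb R^3$ with a constant operator and one smooth constraint.

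*Key words and phrases.* Variational inequality; pseudomonotone operator; strong convergence; Banach space; half-space relaxation; constraint qualification.

*Mathematics Subject Classification:* 47J20, 65K15, 90C25, 90C60.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, and let $g_1,\dots,g_m:E\to\mathbb R$ be continuous convex functions. Put $g=\max_i g_i$ and $C=\{x\in E:g(x)\le0\}$. Given $A:E\to E^*$, the Variational Inequality Problem (VIP) asks for $x\in C$ with
$$\langle Ax,y-x\rangle\ge0\qquad\forall\,y\in C.\tag{1.1}$$
We write $VI(C,A)$ for its solution set.

The extragradient method of Korpelevich [16] and its line search variants [12] project onto $C$ in every iteration. Fukushima [9] replaced $C$ by a half-space obtained by linearizing $g$, assuming strong monotonicity and Slater's condition.

Later half-space methods weakened the monotonicity but kept a constraint qualification. Slater's condition is used by Konnov [15] in finite dimensions, and by Bello Cruz and Iusem [3], who prove weak convergence of averages for monotone operators. He and Wu [11] require $\|Ax\|\le M\|g'(x)\|$ on the boundary of $C$. Recently, Díaz Millán [8] proved strong convergence to the nearest solution for maximal monotone operators in Hilbert space, given a Slater point and an oracle that approximately maximizes the Minty gap. For maximal monotone operators, the penalty schemes of Attouch, Czarnecki and Peypouquet [1] use instead a condition that links the parameters to the growth of the penalty function. In general they give weak convergence of averages.

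Oyewole, Jolaoso and Mewomo [19] proposed the following method in 2-uniformly convex and uniformly smooth spaces. We recall its Hilbert space form.

**Algorithm 1.1.** Put $w_n=\alpha_nx_0+(1-\alpha_n)x_n$ and
$$C_n=\{z:g_i(w_n)+\langle g_i'(w_n),z-w_n\rangle\le0,\ i=1,\dots,m\}.$$
Compute $z_n=P_{C_n}(w_n-\lambda Aw_n)$, find $y_n\in[w_n,z_n]$ by an Armijo search, and set
$$x_{n+1}=(1-\beta_n)w_n+\beta_nP_{C_n}\Big(w_n-\frac{\langle Ay_n,w_n-y_n\rangle}{\|Ay_n\|^2}Ay_n\Big).$$

Their Theorem 4.6 asserts strong convergence to $\Pi_{VI(C,A)}x_0$ when $A$ is pseudomonotone and uniformly continuous on bounded sets and the $g_i'$ are Lipschitz continuous. No constraint qualification is imposed. However, the proofs of their Propositions 3.6 and 4.1 use $w_n,y_n\in C$, which projection onto $C_n$ does not guarantee.

In this paper we determine what can be proved without a constraint qualification. We assume that $VI(C,A)\neq\emptyset$, that $A$ is continuous on $E$ and pseudomonotone on $C$, and that $E$ is reflexive, smooth and strictly convex with the Kadec–Klee property. The $g_i$ need not be differentiable. Our results are as follows.

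(i) We give a half-space algorithm with feasibility tolerances $t_n\to0$. For every problem and all tolerances, $p=\Pi_{VI(C,A)}x_0$ is an iterated strong limit of the computed points. For every problem, the iterates themselves converge strongly to $p$ if $t_n$ is eventually below a problem-dependent threshold (Theorem 4.5).

(ii) The single choice $t_n=n^{-\ln n}$ works for monotone operators with a Lagrange multiplier at $p$, and for Hölder continuous operators under a Hölder error bound. No constants or exponents need be known. If a Slater point is known, the same choice works for every continuous pseudomonotone operator on $C$ (Corollary 4.6).

(iii) The dependence on the problem in (i) cannot be removed, and we find exactly how far it can be reduced. Suppose a class of problems is specified by a family of gauges (Definition 3.7). Then some first-order method, possibly randomized, solves the class if and only if one gauge dominates the family, and in that case our algorithm does so (Theorem 5.1). It follows that [19, Theorem 4.6] does not hold as stated, and that no other first-order method has the property asserted there (Corollary 5.2).

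To our knowledge, (iii) is new, and so are (i) and (ii) in this generality. Several ingredients are known. The inner loop is Kelley's cutting plane method [14]; see Combettes [6] for reflexive spaces. The separating hyperplanes are those of Iusem and Svaiter [12], and we accumulate them as in [5, 20]. For monotone operators, coupling a regularization with an approximation of $C$ goes back at least to Mosco [17]. The proof of (iii) uses a resisting oracle [18], smoothing by infimal convolution as in [10], and a tree argument patterned on Kechris's dichotomy for $\sigma$-bounded sets [13].

Section 2 collects the tools. Section 3 states the algorithm and Section 4 proves its convergence. Section 5 establishes the criterion in (iii), and Section 6 concludes.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $g^+=\max\{g,0\}$. The space $E$ has the *Kadec–Klee property* if $v_n\rightharpoonup v$ and $\|v_n\|\to\|v\|$ imply $v_n\to v$.

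Throughout, $E$ is reflexive, smooth and strictly convex, and has this property. This includes all smooth uniformly convex spaces. Moreover, every reflexive space has an equivalent norm of this kind [7, Chapter VII].

Let $J$ be the normalized duality mapping. For $x,v,c\in E$ and $a\in E^*$, put
$$\phi(v,x)=\|v\|^2-2\langle Jx,v\rangle+\|x\|^2,\qquad F_{c,a}(v)=\|v-c\|^2+2\langle a,v-c\rangle .$$
Then
$$(\|v\|-\|x\|)^2\le\phi(v,x)\le(\|v\|+\|x\|)^2.\tag{2.1}$$
Each $F_{c,a}$ is continuous, coercive and strictly convex, so it has a unique minimizer on every nonempty closed convex set $D$. The function $\phi(\cdot,x)$ differs from $F_{0,-Jx}$ by a constant. Its minimizer on $D$ is the generalized projection $\Pi_Dx$.

A *polyhedron* is a set defined by finitely many continuous affine inequalities. The subdifferential $\partial g$ of a continuous convex function is nonempty at every point and locally bounded.

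The operator $A$ is *pseudomonotone on $D$* if, for all $x,y\in D$,
$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0 .$$

**Lemma 2.1** (Minty's lemma; see [19, Lemma 2.9]). *If $A$ is continuous and pseudomonotone on $C$, then*
$$VI(C,A)=\{x\in C:\langle Ay,x-y\rangle\le0\ \ \forall y\in C\}.$$
*In particular, $VI(C,A)$ is closed and convex.*

The next two lemmas are standard.

**Lemma 2.2.** *Let $c_n\to c$ in $E$ and $a_n\to a$ in $E^*$. Let $\bar v$ minimize $F=F_{c,a}$ on a nonempty closed convex set $D$. Suppose that $\limsup_nF_{c_n,a_n}(v_n)\le F(\bar v)$ and that every weak cluster point of $\{v_n\}$ lies in $D$. Then $v_n\to\bar v$.*

*Proof.* The first hypothesis makes $\{v_n\}$ bounded. Since $F_{c_n,a_n}\to F$ uniformly on bounded sets, $\limsup F(v_n)\le F(\bar v)$. By weak lower semicontinuity, every weak cluster point minimizes $F$ on $D$. Hence $v_n\rightharpoonup\bar v$ and $F(v_n)\to F(\bar v)$. It follows that $\|v_n-c\|\to\|\bar v-c\|$, and the Kadec–Klee property applies. □

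**Lemma 2.3.** *Let $D_1\supset D_2\supset\cdots$ be nonempty closed convex sets, and let $v_n$ minimize $F=F_{c,a}$ on $D_n$. If $\{v_n\}$ is bounded, then $D=\bigcap_nD_n$ is nonempty and $v_n$ converges strongly to the minimizer of $F$ on $D$.*

*Proof.* Weak cluster points exist and lie in $D$, and $F(v_n)\le\min_DF$. Apply Lemma 2.2. □

Let $X$ be a Hilbert space, and let $G:X\to[0,\infty]$ be convex and lower semicontinuous with $G(0)=0$. Its *Moreau envelope* is
$$e_G(y)=\min_v\big\{G(v)+\tfrac12\|v-y\|^2\big\}.$$
The unique minimizer is denoted by $\operatorname{prox}_Gy$.

**Lemma 2.4.** *Let $v=\operatorname{prox}_Gy$.*

(a) *The function $e_G$ is convex, its gradient $\nabla e_G(y)=y-v$ is 1-Lipschitz, and $\{e_G\le0\}=\{G=0\}$.*

(b) *For all $u\in X$, we have $G(u)+\frac12\|u-y\|^2\ge e_G(y)+\frac12\|u-v\|^2$.*

(c) *If $G'\ge G$ is another such function and $G'(v)=G(v)$, then $\operatorname{prox}_{G'}y=v$. Hence $e_{G'}$ and $e_G$ have the same value and gradient at $y$.*

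For (a) and (b), see [2, Chapter 12]. Part (c) is immediate from the definition.

## 3. Explicit Extragradient Method

**Statement 3.1.** The space $E$ is as in Section 2, the function $g:E\to\mathbb R$ is continuous and convex, $C=\{g\le0\}$, and $x_0\in E$.

**Assumption 3.2.**

A1. $A:E\to E^*$ is norm-to-norm continuous, and pseudomonotone on $C$.

A2. $VI(C,A)\ne\emptyset$.

A *problem* is a set of data satisfying Statement 3.1 and Assumption 3.2. We put
$$p=\Pi_{VI(C,A)}x_0,\qquad \tilde Ax=\frac{Ax}{\max\{1,\|Ax\|\}} .$$
The operator $\tilde A$ is continuous, $\|\tilde Ax\|\le1$, and $VI(C,\tilde A)=VI(C,A)$.

Let $\theta_j$ be the reciprocal of the largest power of 2 dividing $j$. Thus $\{\theta_j\}$ takes each of the values $1,\frac12,\frac14,\dots$ infinitely often.

**Procedure 3.3.** $\mathrm{Cut}(F,Q,t,\rho)$. The input consists of a function $F=F_{c,a}$ (up to a constant), a polyhedron $Q$, and numbers $t,\rho>0$. Put $D_0=Q$. For $i=0,1,\dots$, do the following.

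1. If $D_i=\emptyset$, report failure. Otherwise let $v_i$ minimize $F$ on $D_i$.
2. If $\|v_i\|>\rho$, report failure.
3. If $g(v_i)\le t$, return $v_i$.
4. Otherwise choose $\xi_i\in\partial g(v_i)$ and put $D_{i+1}=D_i\cap\{v:g(v_i)+\langle\xi_i,v-v_i\rangle\le0\}$.

**Algorithm 3.4.** *Restarted explicit extragradient algorithm*

*Step I:* Choose $\{t_n\}\subset(0,1]$ with $t_n\to0$. Set $n=1$.

*Step II:* Put $Q_1^n=E$.

*Step III:* For $j=1,\dots,n$, perform the following *pass*:
$$\begin{aligned}
w_j^n&=\mathrm{Cut}\big(\phi(\cdot,x_0),\,Q_j^n,\,t_n,\,n\big),\\
z_j^n&=\mathrm{Cut}\big(F_{w_j^n,\tilde Aw_j^n},\,E,\,t_n,\,n\big),\\
y_j^n&=(1-\theta_j)w_j^n+\theta_jz_j^n,\\
Q_{j+1}^n&=Q_j^n\cap\{v:\langle\tilde Ay_j^n,v-y_j^n\rangle\le1/j\}.
\end{aligned}$$
If a call fails, set $x_n=x_{n-1}$ and go to Step V.

*Step IV:* Set $x_n=w_n^n$.

*Step V:* Increase $n$ by one and return to Step II.

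**Remark 3.5.** Every minimization is over a polyhedron. In a Hilbert space, $w_j^n$ and $z_j^n$ are the projections of $x_0$ and $w_j^n-\tilde Aw_j^n$ onto polyhedra. The starting point need not be feasible. The slack $1/j$ is what makes each pass stable as the tolerance tends to zero.

**Proposition 3.6.** *Procedure 3.3 stops after finitely many steps, so Algorithm 3.4 is well defined. If $u\in C\cap Q$, then $u\in D_i$ and $F(v_i)\le F(u)$ at every step. A returned point $v$ satisfies $v\in Q$ and $g(v)\le t$.*

*Proof.* The subgradient inequality gives $C\cap Q\subset D_i\subset Q$, and the last two assertions follow.

Suppose that the procedure never stops. Then $\|v_i\|\le\rho$ for all $i$, so $\{v_i\}$ converges strongly by Lemma 2.3. Hence $\{\xi_i\}$ is bounded. Since $v_{i+1}\in D_{i+1}$,
$$t<g(v_i)\le\|\xi_i\|\,\|v_{i+1}-v_i\|\to0,$$
a contradiction. □

We next measure how badly a cut made at a slightly infeasible point can exclude $p$.

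**Definition 3.7.** For $R,t>0$, put
$$\gamma_R(t)=\sup\{\langle\tilde Ay,p-y\rangle:\ \|y-p\|\le R,\ g(y)\le t\}\in[0,R].$$
A *gauge* is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ with $\omega(t)\ge\sqrt t$ and $\lim_{t\downarrow0}\omega(t)=0$.

A problem *has order $\omega$* if $\gamma_R(t)=O(\omega(t))$ as $t\downarrow0$, for every $R>0$.

A family $\Omega$ of gauges is *dominated* if there is a gauge $\omega_*$ such that $\omega(t)=O(\omega_*(t))$ as $t\downarrow0$ for each $\omega\in\Omega$. The implied constant may depend on $\omega$.

## 4. Convergence Analysis

By a *$(t,\rho)$-sweep* we mean the sequence of passes $j=1,2,\dots$ of Step III, started from $Q_1=E$, with $(t,\rho)$ in place of $(t_n,n)$. The subgradients may be chosen arbitrarily. Put
$$r_0=2\|p\|+2\|x_0\|,\qquad R_0=2r_0+2,\qquad\rho_0=R_0+\|p\|.$$
We begin with boundedness.

**Proposition 4.1.** *Suppose that a $(t,\rho)$-sweep with $\rho\ge\rho_0$ reaches pass $j$, and that $p\in Q_j$. Then neither call in this pass fails, and*
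$$\phi(w_j,x_0)\le\phi(p,x_0),\qquad\|y_j-p\|\le R_0,\qquad g(y_j)\le t.$$

*Proof.* By Proposition 3.6, all polyhedra in both calls contain $p$. Each point $v$ computed in the first call satisfies $\phi(v,x_0)\le\phi(p,x_0)$. By (2.1), $\|v\|\le\|p\|+2\|x_0\|$, so $\|v-p\|\le r_0$. Hence this call does not fail.

Each point $v$ computed in the second call satisfies
$$\|v-w_j\|^2-2\|v-w_j\|\le F_{w_j,\tilde Aw_j}(v)\le F_{w_j,\tilde Aw_j}(p)\le r_0^2+2r_0 .$$
Thus $\|v-w_j\|\le r_0+2$ and $\|v-p\|\le R_0$, so this call does not fail either. The assertions about $y_j$ follow by convexity. □

We compare sweeps with an exact iteration, which is used only in the analysis. Put $\bar Q_1=E$ and
$$\begin{aligned}
\bar w_j&=\Pi_{C\cap\bar Q_j}x_0,&
\bar z_j&=\operatorname*{argmin}_{C}F_{\bar w_j,\tilde A\bar w_j},\\
\bar y_j&=(1-\theta_j)\bar w_j+\theta_j\bar z_j,&
\bar Q_{j+1}&=\bar Q_j\cap\{v:\langle\tilde A\bar y_j,v-\bar y_j\rangle\le1/j\}.
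\end{aligned}$$
Since $\bar y_j\in C$, Lemma 2.1 gives
$$\langle\tilde A\bar y_j,u-\bar y_j\rangle\le0\qquad\forall\,u\in VI(C,A).\tag{4.1}$$
So the iteration is well defined, and $D:=C\cap\bigcap_j\bar Q_j$ contains $VI(C,A)$.

**Lemma 4.2.** *We have $\bar w_j\to p$ and $p=\Pi_Dx_0$.*

*Proof.* Since $\phi(\bar w_j,x_0)\le\phi(p,x_0)$, Lemma 2.3 gives $\bar w_j\to w:=\Pi_Dx_0$. Let $F=F_{w,\tilde Aw}$, and let $z$ minimize $F$ on $C$. We have
$$F_{\bar w_j,\tilde A\bar w_j}(\bar z_j)\le F_{\bar w_j,\tilde A\bar w_j}(z)\to F(z),$$
so $\bar z_j\to z$ by Lemma 2.2.

Fix $\theta=2^{-k}$. Since $w\in\bar Q_{j+1}$, we have $\langle\tilde A\bar y_j,w-\bar y_j\rangle\le1/j$. Letting $j\to\infty$ through the indices with $\theta_j=\theta$, we obtain
$$\langle\tilde A(w+\theta(z-w)),w-z\rangle\le0 .$$
Letting $k\to\infty$ gives $\langle\tilde Aw,z-w\rangle\ge0$, and hence $F(z)\ge0$. For $v\in C$ and $s\in(0,1]$, it follows that
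$$0\le F(w+s(v-w))=s^2\|v-w\|^2+2s\langle\tilde Aw,v-w\rangle .$$
Dividing by $s$ and letting $s\downarrow0$ shows that $w\in VI(C,A)$. Since $w$ minimizes $\phi(\cdot,x_0)$ on the larger set $D$, we conclude that $w=p$. □

**Lemma 4.3.** *Consider a sequence of $(t^\nu,\rho^\nu)$-sweeps with $t^\nu\to0$ and $\rho^\nu\ge\rho_0$. For each $j$, the first $j$ passes are completed for all large $\nu$, and*
$$w_j^\nu\to\bar w_j,\qquad y_j^\nu\to\bar y_j\qquad(\nu\to\infty).$$

*Proof.* Suppose that the assertion holds for all indices $i<j$, which is vacuous for $j=1$. For $s\in(0,1]$, let $u_s=(1-s)\bar w_j+sp\in C$. By (4.1),
$$\langle\tilde A\bar y_i,u_s-\bar y_i\rangle\le(1-s)/i<1/i\qquad(i<j).$$
Since $y_i^\nu\to\bar y_i$ and $\tilde A$ is continuous, $u_s\in Q_j^\nu$ for all large $\nu$. Taking $s=1$ and applying Proposition 4.1, we see that pass $j$ is completed for all large $\nu$.

Proposition 3.6 gives $\limsup_\nu\phi(w_j^\nu,x_0)\le\phi(u_s,x_0)$ for every $s$. Therefore
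$$\limsup_\nu\phi(w_j^\nu,x_0)\le\phi(\bar w_j,x_0).$$
Let $q$ be a weak cluster point of $\{w_j^\nu\}_\nu$. Since $g(w_j^\nu)\le t^\nu$ and $g$ is weakly lower semicontinuous, $q\in C$. For $i<j$ we may pass to the limit in $\langle\tilde Ay_i^\nu,w_j^\nu-y_i^\nu\rangle\le1/i$, because $\tilde Ay_i^\nu$ converges in norm. Hence $q\in\bar Q_j$, and Lemma 2.2 yields $w_j^\nu\to\bar w_j$.

Likewise, the weak cluster points of $\{z_j^\nu\}_\nu$ lie in $C$, and
$$F_{w_j^\nu,\tilde Aw_j^\nu}(z_j^\nu)\le F_{w_j^\nu,\tilde Aw_j^\nu}(\bar z_j)\to F_{\bar w_j,\tilde A\bar w_j}(\bar z_j).$$
Lemma 2.2 gives $z_j^\nu\to\bar z_j$, and so $y_j^\nu\to\bar y_j$. □

The next lemma estimates the order of a problem. In its hypotheses, the constant $\Lambda\ge0$ may depend on the bounded set, while the exponent $\alpha\in(0,1]$ and the Hölder exponent of $A$ are fixed. The retraction in (d) is the classical Slater correction; see [3, 8].

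**Lemma 4.4.** (a) *If $A$ is pseudomonotone on $E$ and uniformly continuous on bounded sets, then the problem has order $\omega$ for some gauge $\omega$.*

*In each of the following cases, the problem has order $t^\kappa$ for some $\kappa\in(0,\frac12]$.*

(b) *On bounded sets, $\langle Ap,p-y\rangle\le\Lambda g^+(y)^\alpha$. In addition, either $A$ is monotone on $E$, or $A$ is pseudomonotone on $E$ and Hölder continuous on bounded sets.*

(c) *On bounded sets, $\operatorname{dist}(y,C)\le\Lambda g^+(y)^\alpha$ and $A$ is Hölder continuous.*

(d) *There is $e\in E$ with $g(e)<0$, and $A=A\circ T$, where*
$$Ty=y+\frac{g^+(y)}{g^+(y)-g(e)}\,(e-y).$$

*Proof.* Fix $R$, and let $\|y-p\|\le R$ and $g(y)\le t\le1$. Any nonnegative upper bound for $\langle Ay,p-y\rangle$ also bounds $\langle\tilde Ay,p-y\rangle$. If a point $y'$ satisfies $\langle Ay',p-y'\rangle\le0$, then
$$\langle Ay,p-y\rangle\le R\|Ay-Ay'\|+\|Ay'\|\,\|y'-y\|.\tag{4.2}$$
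Let $\sigma(t)\ge0$ be the supremum of $\langle Ap,p-y\rangle$ over all such $y$. If $\{y_k\}$ is bounded and $g^+(y_k)\to0$, then its weak cluster points lie in $C$. Since $p$ solves (1.1), it follows that $\sigma(t)\to0$ as $t\downarrow0$.

Suppose that $A$ is pseudomonotone on $E$. If $Ap=0$, then $\gamma_R\equiv0$. Otherwise fix $b$ with $\langle Ap,b\rangle=1$ and put $y'=y+\sigma(t)b$. Then $\langle Ap,y'-p\rangle\ge0$, so (4.2) applies.

In case (a), $A$ is bounded on balls, and (4.2) gives $\gamma_R(t)\to0$. We may therefore take $\omega(t)=\sqrt t+\sum_{R=1}^\infty2^{-R}\gamma_R(t)$.

In case (b), $\sigma(t)\le\Lambda t^\alpha$. If $A$ is monotone, then $\gamma_R\le\sigma$. Otherwise use (4.2) with the same $y'$.

In case (c), use (4.2) with $y'$ a nearest point of $C$ to $y$.

In case (d), convexity gives $Ty\in C$. Hence $\langle\tilde Ay,p-Ty\rangle\le0$, and
$$\langle\tilde Ay,p-y\rangle\le\|Ty-y\|\le t\,\|e-y\|/|g(e)|.\qquad\square$$

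We can now prove the convergence theorem.

**Theorem 4.5.** *Let Statement 3.1 and Assumption 3.2 hold, and let $p=\Pi_{VI(C,A)}x_0$. Algorithm 3.4 has the following properties.*

(a) *For every choice of $t_n\to0$, we have $\lim_{j\to\infty}\lim_{n\to\infty}w_j^n=p$, and both limits exist in norm.*

(b) *There are numbers $t_n^*>0$, depending only on the problem, such that $x_n\to p$ whenever $t_n\le t_n^*$ for all large $n$.*

(c) *If $\gamma_{R_0}(t_n)\le1/n$ for all large $n$, then $x_n\to p$. In particular, this holds if the problem has order $\omega$ and $n\,\omega(t_n)\to0$.*

*Proof.* (a) This follows from Lemmas 4.3 and 4.2.

(b) Fix $n$. There is $t_n^*>0$ such that every $(t,\rho)$-sweep with $t\le t_n^*$ and $\rho\ge\rho_0$ completes $n$ passes and satisfies $\|w_n-\bar w_n\|\le1/n$. Indeed, a sequence of counterexamples with $t\to0$ would contradict Lemma 4.3. If $n\ge\rho_0$ and $t_n\le t_n^*$, we thus have $\|x_n-\bar w_n\|\le1/n$. Now apply Lemma 4.2.

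(c) Let $n\ge\rho_0$ satisfy $\gamma_{R_0}(t_n)\le1/n$. We have $p\in Q_1^n$. If $p\in Q_j^n$ and $j\le n$, then by Proposition 4.1 pass $j$ is completed and
$$\langle\tilde Ay_j^n,p-y_j^n\rangle\le\gamma_{R_0}(t_n)\le1/j .$$
Thus $p\in Q_{j+1}^n$. By induction no call fails, and
$$\phi(x_n,x_0)\le\phi(p,x_0),\qquad g(x_n)\le t_n,\qquad\langle\tilde Ay_j^n,x_n-y_j^n\rangle\le1/j\quad(j<n).$$
For fixed $j$, Lemma 4.3 gives $y_j^n\to\bar y_j$ and $\tilde Ay_j^n\to\tilde A\bar y_j$. Hence every weak cluster point of $\{x_n\}$ lies in $D$. Since $p=\Pi_Dx_0$ by Lemma 4.2, Lemma 2.2 yields $x_n\to p$. □

**Corollary 4.6.** *Let Statement 3.1 and Assumption 3.2 hold, and take $t_n=n^{-\ln n}$. Then $x_n\to p$ in each of the cases* (b), (c), (d) *of Lemma 4.4. The same holds if $E$ is finite dimensional, $A$ is Hölder continuous on bounded sets, and $g$ is the maximum of finitely many real analytic convex functions.*

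*Proof.* For every $\kappa>0$ we have $nt_n^\kappa\to0$, so Theorem 4.5(c) applies. In the analytic case, the Łojasiewicz inequality [4, Section 6] gives $\operatorname{dist}(y,C)\le\Lambda g^+(y)^\alpha$ on the ball $\|y-p\|\le R_0$, for some $\Lambda,\alpha>0$. Then (4.2) bounds $\gamma_{R_0}(t)$ by a multiple of a positive power of $t$. □

**Remark 4.7.** A Lagrange multiplier at $p$ is a number $\Lambda\ge0$ such that $\langle Ap,y-p\rangle+\Lambda g(y)\ge0$ for all $y$. It gives the inequality in Lemma 4.4(b) with $\alpha=1$.

If a Slater point is known, any continuous pseudomonotone $A_0:C\to E^*$ is covered by (d) through $A=A_0\circ T$. The operator $A_0$ is then evaluated only on $C$.

Corollary 4.6 also covers problems with neither a Slater point nor a multiplier. An example in $\mathbb R^3$ is $A\equiv(1,0,0)$ with the two constraints $u_1^2+(u_2\pm1)^2\le1$.

## 5. A Model Problem and the Sharp Criterion

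Let $X$ be $\mathbb R^3$ or $\ell_2$, and let $\beta$ denote the first coordinate functional. A *model problem* in $X$ is a problem with the following properties:

- $A\equiv-\beta$ and $x_0=0$;
- $g$ is convex and has a 1-Lipschitz gradient;
- $C$ is bounded and contains $0$.

Its solutions are the maximizers of $\beta$ on $C$, and $\langle\tilde Ay,p-y\rangle=\beta(y)-\max_C\beta$.

A *first-order method* works in rounds. In round $n$ it chooses a query $q_n\in X$, receives the answer $(g(q_n),\nabla g(q_n))$, and outputs a point $x_n$. Queries and outputs are arbitrary functions of the answers received so far and of a random seed. We require only that, on each model problem, they be measurable in the seed.

The method *solves* a problem if, almost surely, $\{x_n\}$ converges in norm to a solution. An algorithm that makes finitely many queries per iteration fits this definition, since it can repeat its latest iterate as the output.

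**Theorem 5.1.** *For a nonempty family $\Omega$ of gauges, the following are equivalent.*

(a) *$\Omega$ is dominated.*

(b) *There is a single sequence $\{t_n\}$ with which Algorithm 3.4 converges strongly to $\Pi_{VI(C,A)}x_0$ on every problem that satisfies Statement 3.1 and Assumption 3.2 and has an order in $\Omega$.*

(c) *Some first-order method solves every model problem in $\mathbb R^3$ that has an order in $\Omega$.*

(d) *Some first-order method solves every model problem in $\ell_2$ that has a unique solution and an order in $\Omega$.*

*Proof.* If $\omega_*$ dominates $\Omega$, choose $t_n$ with $\omega_*(t_n)\le n^{-2}$. Theorem 4.5(c) then gives (b). By Proposition 3.6, (b) implies (c) and (d).

Now fix a method as in (c) or (d). We prove (a), treating both cases together. The plan is to hide the feasible set from the method, wait until it approaches a solution, and then move the solution without changing any earlier answer.

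**Step 1: The geometry.** We regard coordinates as linear functionals. In $\mathbb R^3$, write $u=(\beta,h,s)$ and put
$$K=\{0\le h\le\beta\le2,\ 0\le s\le\beta\},\qquad r_k=0,\qquad s_k=\begin{cases}s,&k\text{ odd},\\ \beta-s,&k\text{ even}.\end{cases}$$
In $\ell_2$, write $u=(\beta,h,s_1,s_2,\dots)$ and put
$$K=\Big\{0\le h\le\beta\le2,\ \ s_i\ge0\ \forall i,\ \ \sum_is_i\le\beta\Big\},\qquad r_k=\sum_{i<k}2^{-i}s_i .$$
In both cases $K$ is bounded, closed and convex, and $\beta>0$ on $K\setminus\{0\}$. On $K$ we have $0\le s_k\le\beta\le2$ and $0\le r_k\le r_{k+1}$. Also $\|s_k\|\le\sqrt2$, $\|\beta-s_k\|\le\sqrt2$ and $\|r_k\|\le1$.

For $k,m\ge1$, put $\varepsilon_m=4^{-m}$ and $b_m=(1+\varepsilon_m)/(1-\varepsilon_m)$, so that $1<b_m\le1+3\varepsilon_m<2$. Define the affine function
$$\ell_{k,m}=\beta-1-\varepsilon_m(1+s_k)+r_k=(1-\varepsilon_m)(\beta-b_m)+\varepsilon_m(\beta-s_k)+r_k.\tag{5.1}$$
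If $m'>m$, then $3\varepsilon_{m'}\le\varepsilon_m$, and therefore
$$\ell_{k+1,m'}\ge\ell_{k,m}\quad\text{on }K.\tag{5.2}$$

Let $G$ be as in Lemma 2.4, with $G\ge\operatorname{dist}(\cdot,K)$ and $G\ge\delta\ell_{k,m}$ for some $\delta\in(0,1]$. We claim that
$$e_G(y)\le t\ \Longrightarrow\ \beta(y)\le b_m+4t/\delta+\sqrt{2t}.\tag{5.3}$$
Indeed, $v=\operatorname{prox}_Gy$ satisfies $G(v)\le t$ and $\|y-v\|\le\sqrt{2t}$. Since $\operatorname{dist}(v,K)\le t$, each of the last two terms in (5.1) is at least $-t$ at $v$. Hence
$$(1-\varepsilon_m)(\beta(v)-b_m)\le t/\delta+2t\le3t/\delta,$$
and (5.3) follows.

**Step 2: Positions.** For a compact interval $I\subset[0,1]$ and a continuous affine function $\ell$ with $\ell(0)\le0$, let
$$Z(I,\ell)=\{u\in K:\ h(u)\in\beta(u)I,\ \ell(u)\le0\}.$$
A *position* is a tuple $(G,I,\ell,N,U)$ with the following properties.

- The interval $I$ has positive length.
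- The function $G\ge\operatorname{dist}(\cdot,K)$ is finite, continuous and convex, and has zero set $Z(I,\ell)$.
- $U$ is an event with $\mathbb P(U)>\frac12$.
- For every seed in $U$, when the method is run on $g=e_G$, each point $v_i=\operatorname{prox}_Gq_i$ with $i\le N$ satisfies $v_i=0$ or $G(v_i)>0$.

A position $(G',I',\ell',N',U')$ *extends* this one if $G'\ge G$, $I'\subset I$, $N'\ge N$, $U'\subset U$, and $G'(v_i)=G(v_i)$ on $U'$ for all $i\le N$. By Lemma 2.4(c) and induction on the rounds, the runs on $e_G$ and $e_{G'}$ then have, on $U'$, the same first $N$ queries, answers, outputs and points $v_i$. In particular, extension is transitive.

For an infinite chain of extensions $(G_\nu,I_\nu,\ell_\nu,N_\nu,U_\nu)$, put $G_\infty=\sup_\nu G_\nu$ and $U_\infty=\bigcap_\nu U_\nu$. Then $e_{G_\infty}$ defines a model problem. The same argument shows:

$(*)$ On $U_\infty$, the runs on $e_{G_\infty}$ and $e_{G_\nu}$ agree during the first $N_\nu$ rounds.

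The last property of a position also has the following consequence.

$(**)$ Let $\lambda:X\to\mathbb R$ be continuous with $\lambda(0)\le0$. For each seed in $U$ and all sufficiently small $\delta>0$, the function $\max\{G,\delta\lambda\}$ equals $G$ at $v_1,\dots,v_N$.

**Step 3: One more round.** *For every $\eta>0$, each position $(G,I,\ell,N,U)$ has an extension $(G',I',\ell,N+1,U')$ with $|I'|\le|I|/2$ and $\mathbb P(U')\ge\mathbb P(U)-\eta$.*

We may assume that $\eta<\mathbb P(U)-\frac12$. Let $q=q_{N+1}$ in the run on $e_G$, and let $v=\operatorname{prox}_Gq$.

Disjoint intervals $I'$ give disjoint sets $Z(I',\ell)\setminus\{0\}$. Hence there is $I'=[a,b]\subset I$ with $0<b-a\le|I|/2$ such that the event
$$V=\{v\in Z(I',\ell)\setminus\{0\}\}$$
has probability less than $\eta/2$. Put $\lambda=\max\{a\beta-h,\ h-b\beta\}$ and $G^\delta=\max\{G,\delta\lambda\}$ for $\delta>0$. The zero set of $G^\delta$ is $Z(I',\ell)$.

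Fix a seed in $U\setminus V$. By $(**)$, for small $\delta$ the values at $v_1,\dots,v_N$ are unchanged, so the next query is still $q$. Let $v^\delta=\operatorname{prox}_{G^\delta}q$. We check that $v^\delta=0$ or $G^\delta(v^\delta)>0$ for all small $\delta$.

If $v=0$ or $G(v)>0$, then $G^\delta(v)=G(v)$ for small $\delta$, and hence $v^\delta=v$.

Otherwise $v$ is a nonzero point of $Z(I,\ell)$ that lies outside $Z(I',\ell)$. Thus $G(v)=0$ and $\lambda(v)>0$. By Lemma 2.4(b),
$$e_G(q)+\tfrac12\|v^\delta-v\|^2\le G^\delta(v^\delta)+\tfrac12\|v^\delta-q\|^2\le G^\delta(v)+\tfrac12\|v-q\|^2=\delta\lambda(v)+e_G(q).$$
So $v^\delta\to v$ as $\delta\downarrow0$, and $G^\delta(v^\delta)\ge\delta\lambda(v^\delta)>0$ for small $\delta$.

Every seed in $U\setminus V$ therefore has the required properties for all sufficiently small $\delta$. By Fatou's lemma along a sequence $\delta\downarrow0$, a single $\delta$ works on an event $U'\subset U$ of probability at least $\mathbb P(U)-\eta$. Take $G'=G^\delta$.

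**Step 4: Waiting for the method.** *Let $(G,I,\ell_{k,m},N,U)$ be a position with $G\ge\delta\ell_{k,m}$ for some $\delta\in(0,1]$. Then it has an extension $(G',I',\ell_{k,m},N',U')$ with $N'>N$ and $|I'|\le|I|/2$ such that, in the run on $e_{G'}$,*
$$s_k(x_{N'})\ge1\quad\text{and}\quad s_{k+1}(x_{N'})\le\tfrac12\qquad\text{on }U'.\tag{5.4}$$

Apply Step 3 repeatedly, with losses of probability so small that $\mathbb P(U_\infty)>\frac12$. The intervals shrink to a point $c$, and the feasible set of $e_{G_\infty}$ is $Z(\{c\},\ell_{k,m})$.

By (5.1), the maximum of $\beta$ on this set is $b_m$. It is attained only at the point of $K$ with $\beta=s_k=b_m$ and $h=cb_m$. At that point $s_k>1$ and $s_{k+1}=0$. By (5.3), the problem has order $\sqrt t$, and hence every order in $\Omega$. So the method solves it.

Consequently, for large $\nu$, the inequalities in (5.4) hold at time $N_\nu$ in the run on $e_{G_\infty}$, on an event $U'\subset U_\infty$ of probability greater than $\frac12$. By $(*)$, the position $(G_\nu,I_\nu,\ell_{k,m},N_\nu,U')$ is the required extension.

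**Step 5: A countable tree of positions.** Let $\mathcal T$ be the set of finite strictly increasing sequences of positive integers. Call $m\geq1$ *admissible* for $\tau\in\mathcal T$ if it exceeds every entry of $\tau$, and write $\tau m$ for the extended sequence.

We define positions $P_\tau=(G_\tau,I_\tau,\ell_\tau,N_\tau,U_\tau)$ and numbers $\delta_\tau>0$ recursively. For the empty sequence, take $G=\operatorname{dist}(\cdot,K)$, $I=[0,1]$, $\ell=0$, $N=0$, and let $U$ be the sure event.

Suppose that $P_\tau$ is defined and that $\tau$ has length $k$. The function $\lambda=\sup_{m\ge1}\ell_{k+1,m}$ is finite and continuous, and $\lambda(0)=-1$. By $(**)$, there are $\delta_\tau\in(0,2^{-k}]$ and an event $U_\tau'\subset U_\tau$ of probability greater than $\frac12$ on which $\delta_\tau\lambda(v_i)\le G_\tau(v_i)$ for all $i\le N_\tau$. Note that $\delta_\tau$ does not depend on $m$.

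For each admissible $m$, the tuple
$$\big(\max\{G_\tau,\delta_\tau\ell_{k+1,m}\},\ I_\tau,\ \ell_{k+1,m},\ N_\tau,\ U_\tau'\big)$$
is a position extending $P_\tau$; its zero set is the required one by (5.2). Let $P_{\tau m}$ be the extension of this position given by Step 4.

**Step 6: Every branch defeats the method.** Let $m_1<m_2<\cdots$, and put $\tau_k=(m_1,\dots,m_k)$ and $G=\sup_kG_{\tau_k}$. By $(*)$ and (5.4), with probability at least $\frac12$ the run on $e_G$ satisfies
$$s_{k+1}\big(x_{N_{\tau_{k+1}}}-x_{N_{\tau_k}}\big)\ge\tfrac12\qquad\text{for all }k\ge1 .$$
Since $N_{\tau_k}\to\infty$ and $\|s_{k+1}\|\le\sqrt2$, such a run is not Cauchy. Thus the method does not solve this model problem.

The intervals $I_{\tau_k}$ shrink to a point $c$. By (5.1) and (5.2), the feasible set is
$$\{u\in K:\ h(u)=c\beta(u),\ \ \beta(u)+\sup_kr_k(u)\le1\}.$$
The maximum of $\beta$ on it is 1. In $\ell_2$ it is attained only at $(1,c,0,0,\dots)$. By the choice of the method, this problem therefore has no order in $\Omega$.

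Suppose now that some $\omega\in\Omega$ satisfies
$$\omega(\delta_{\tau_k}^2)\ge\varepsilon_{m_k}\qquad\text{for all }k\ge1.\tag{5.5}$$
Given $0<t<\delta_\emptyset^2$, let $k\ge1$ be the least index with $\delta_{\tau_k}^2\le t$. Then $\sqrt t<\delta_{\tau_{k-1}}$ and $G\ge\delta_{\tau_{k-1}}\ell_{k,m_k}$. If $e_G(y)\le t$, then (5.3) gives
$$\beta(y)-1\le3\varepsilon_{m_k}+4\sqrt t+\sqrt{2t}\le9\,\omega(t).$$
So the problem has order $\omega$, a contradiction. Hence (5.5) fails for every branch and every $\omega\in\Omega$.

**Step 7: Domination.** For $\tau\in\mathcal T$, let
$$\Omega_\tau=\{\omega\in\Omega:\ \omega(\delta_{\tau m}^2)<\varepsilon_m\text{ for every admissible }m\}.$$
If some $\omega\in\Omega$ belonged to no $\Omega_\tau$, we could choose $m_1,m_2,\dots$ successively so that (5.5) holds. Hence $\Omega=\bigcup_\tau\Omega_\tau$.

Put $\omega_\tau(t)=\sup_{\omega\in\Omega_\tau}\min\{1,\omega(t)\}$, with $\omega_\tau=0$ if $\Omega_\tau$ is empty. This function is nondecreasing, and $\omega_\tau(t)\le\varepsilon_m$ whenever $m$ is admissible and $t\le\delta_{\tau m}^2$. So $\omega_\tau(t)\to0$ as $t\downarrow0$.

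Since $\mathcal T$ is countable, there are weights $c_\tau>0$ with finite sum. Then
$$\omega_*(t)=\sqrt t+\sum_{\tau\in\mathcal T}c_\tau\,\omega_\tau(t)$$
is a gauge. Each $\omega\in\Omega_\tau$ satisfies $\omega(t)\le\omega_*(t)/c_\tau$ for small $t$. This proves (a). □

**Corollary 5.2.** *No first-order method solves all model problems in $\mathbb R^3$. No first-order method solves all model problems in $\ell_2$ that have a unique solution.*

*Proof.* The family of all gauges is not dominated. Indeed, if $\omega_*$ is a gauge, then $\sqrt t+\sqrt{\omega_*(t)}$ is a gauge that is not $O(\omega_*(t))$. Apply Theorem 5.1. □

**Remark 5.3.** Model problems in $\mathbb R^3$ satisfy all the hypotheses of [19, Theorem 4.6], including $x_0\in C$. With its parameters fixed, Algorithm 1.1 accesses $g$ only through values and gradients. So for every choice of parameters there is a model problem on which it is either not well defined or fails to converge to a solution. Corollary 5.2 also shows that no first-order method can replace the two limits in Theorem 4.5(a) by a single limit on all problems.

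## 6. Conclusion

For solvable problems in reflexive Banach spaces, with an operator that is continuous on the space and pseudomonotone on the feasible set, half-space relaxation converges strongly without a constraint qualification, provided the tolerances decrease fast enough for the problem. No first-order method works for all problems at once. A class specified by a family of gauges admits such a method exactly when the family is dominated, and Algorithm 3.4 is then one such method.

We treat single-valued operators only, whereas [8, 15] allow multivalued ones. The algorithm restarts and stores a growing number of half-spaces, and we claim no rate of convergence.
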